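\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\indup}{\mathbb{I}_{\uparrow}}
\newcommand{\pup}{p_{\uparrow}}
\newcommand{\aup}{\alpha_{\uparrow}}
\newcommand{\adown}{\alpha_{\downarrow}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{The Exact Asymptotic Convergence Rate of the (1+1)-Evolution Strategy with Success-Based Step-Size Adaptation\\ on Convex Quadratic Functions}
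\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the almost sure convergence rate $\exp(-A)$ of the (1+1)-evolution strategy (ES) with success-based step-size adaptation on high-dimensional convex quadratic functions. Let $H$ be the Hessian, with smallest eigenvalue $L$ and greatest eigenvalue $U$. Earlier results bound the order of $A$. We find $A$ up to a factor $1+o(1)$ as $U/\Tr(H)\to0$, with no bound on the condition number. For step-size factors close to one, the value solves two scalar equations in the spectrum of $H$, the target success probability and the speed of adaptation. Every target in $(0,1/2)$ is allowed. A second formula covers fixed factors with an irrational target. For the $1/5$-success rule with factors close to one but large enough not to limit the progress, $A\Tr(H)/L$ is asymptotically between $0.187$ and $0.472$. On any Hessian, no other setting that we cover is more than $8\%$ faster.
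\end{abstract}

\section{Introduction}

\paragraph{Background}
The (1+1)-ES \cite{rechenberg,kern} minimizes a function by comparing the current point with one Gaussian perturbation of it. The step size is multiplied by $\aup>1$ after a success and by $\adown<1$ after a failure. We describe these factors by the speed of adaptation and the target success probability,
\[
\gamma=\log(\aup/\adown),\qquad p=\log(1/\adown)/\gamma .
\]
Common choices are $p=1/5$ and $\gamma$ of order $1$, $1/\sqrt d$ or $1/d$ in dimension $d$ \cite{morinaga24}. On a convex quadratic function, the distance to the optimum decays like $\exp(-At)$. To compare two values of $p$, or two Hessians with the same $L/\Tr(H)$, one has to know $A$ together with its constant.

\paragraph{Related Work}
Akimoto et al.\ \cite{akimoto} proved a runtime of order $d$ per halving of the distance on the sphere function. J\"agersk\"upper \cite{jagerskupper} obtained the order $d\xi$ for a variant of the algorithm on $H=\diag(\xi I_{d/2},I_{d/2})$. Auger and Hansen \cite{auger} proved linear convergence on positively homogeneous functions, without an explicit rate.

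Our starting point is the main theorem of Morinaga, Fukuchi, Sakuma and Akimoto \cite{morinaga21}. For bounded $\Cond(H)$ and $d\to\infty$, it gives
\begin{equation}\label{eq:old}
A\in\Omega\bigl(\min\{L/\Tr(H),\gamma\}\bigr),
\end{equation}
provided that $p>\Phi(-\sqrt{2/\pi})\approx0.212$. Here $\Phi$ is the standard normal distribution function, and $\varphi$ will denote its density. The same authors later treated strongly convex smooth functions and proved $A\le1/d$ in high dimension \cite{morinaga24}. Their experiments place $A\Tr(H)/L$ roughly between $0.1$ and $10$. More recently, He \cite{he} bounded the iteration complexity on smooth nonconvex functions. Gissler \cite{gissler} showed that a non-elitist ES inherits, near a local minimum, the rate that it has on the quadratic model. None of these results evaluates $A$.

Constants are available from approximate models. Rechenberg's progress rate \cite{rechenberg} describes the sphere with an idealized step size. Arnold \cite{arnold} and Beyer and Melkozerov \cite{beyer} studied mean-value dynamics of non-elitist strategies on quadratic functions, and the latter derived the rate from an eigenvalue problem. For stochastic gradient descent, Paquette et al.\ \cite{paquette} proved a Volterra limit on bounded time intervals. Its decay rate solves an equation of the same type as our first equation below, and freezes at the smallest eigenvalue when the step size is small. See \cite{highline} for adaptive learning rates. The form of our spectral equation and the freezing phenomenon are thus known from these settings.

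\paragraph{Contribution}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$. Theorem~\ref{thm:main} states that, as $U/\Tr(H)\to0$ and $\gamma\to0$, almost surely
\[
A=(1+o(1))\,\frac{2s\varphi(s)\,\mu}{\Tr(H)},
\]
where $s>0$ and $\mu\in(0,L)$ form the unique solution of
\[
\frac1{\Tr(H)}\sum_{i=1}^d\frac{\lambda_i^2}{\lambda_i-\mu}=\frac{\varphi(s)}{s\,\Phi(-s)},
\qquad
\gamma\bigl(p-\Phi(-s)\bigr)=\frac{2s\varphi(s)\,\mu}{\Tr(H)} .
\]
This holds for every $p\in(0,1/2)$. If $\Cond(H)$ is bounded, as in \eqref{eq:old}, then $\gamma$ may tend to zero at any speed. If $\gamma$ is at least of order $U/\Tr(H)$, then the condition number is unrestricted. Theorem~\ref{thm:fixed} treats fixed $\gamma$ with irrational $p$. In that case the normalized step size keeps fluctuating, and its stationary law enters the constant.

A limit theorem on bounded time intervals would not suffice, because $t\to\infty$ is taken first and the slowest time scale $\Tr(H)/L$ is unrestricted. We combine three tools. A maximum principle shows that the normalized step size is rarely below its predicted value. A quadratic potential turns this one-sided information into a sharp bound. An exact identity for a single coordinate gives the opposite bound when the rate is frozen at the smallest eigenvalue. The idea of including the step size in the potential comes from \cite{akimoto,morinaga21}, and we normalize the step size as in \cite{morinaga21}.

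\paragraph{Organization}
Section~\ref{sec:form} defines the algorithm and the predicted rate. Section~\ref{sec:lemmas} studies one iteration and the long-run behavior of the step size. Sections~\ref{sec:upper} and~\ref{sec:lower} give the two bounds, which are combined in Section~\ref{sec:main}. Section~\ref{sec:disc} discusses what remains open. The technical proofs are in the appendix.

\section{Formulation}\label{sec:form}

\subsection{Algorithm}
Let $z_0,z_1,\dots$ be independent $\mathcal N(0,I_d)$ vectors, and let $\mathcal F_t$ be generated by $z_0,\dots,z_{t-1}$. From $m_0\in\R^d$ and $\sigma_0>0$, the (1+1)-ES iterates
\[
\indup=\ind{f(m_t+\sigma_tz_t)\le f(m_t)},\qquad
m_{t+1}=m_t+\sigma_tz_t\indup,\qquad
\sigma_{t+1}=\sigma_t\,e^{\gamma(\indup-p)} .
\]
Throughout, $p\in(0,1/2)$ is fixed. We usually drop the index $t$. Then $Y^+=Y_{t+1}$ and $\Delta Y=Y^+-Y$, and $\E$ and $\Pr$ are conditional on $\mathcal F_t$. We write $\pup=\E[\indup]$ and $y_\pm=\max\{\pm y,0\}$.

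\subsection{Convergence Rate}
\begin{definition}
Let $x^*$ be the minimizer of $f$, and let $m_0\ne x^*$. The upper and lower convergence rates are $\exp(-A^{\sup})$ and $\exp(-A^{\inf})$, where
\[
A^{\sup}=-\limsup_{t\to\infty}\frac1t\log\norm{m_t-x^*},\qquad
A^{\inf}=-\liminf_{t\to\infty}\frac1t\log\norm{m_t-x^*} .
\]
\end{definition}

We treat both at once. Fix a sample path and let $A$ be either $A^{\sup}$ or $A^{\inf}$. Choose a free ultrafilter on the integers along which $-t^{-1}\log\norm{m_t-x^*}\to A$. For a bounded sequence $Y_t$, let $\avg Y$ be the limit of $t^{-1}\sum_{j<t}Y_j$ along this ultrafilter. This time average is linear, monotone and shift invariant. It is tied to one-step expectations by the strong law of large numbers for martingales.

\begin{proposition}[\cite{chow}]\label{prop:slln}
If $Z_t$ is $\mathcal F_{t+1}$-measurable and $\E[Z_t^2\mid\mathcal F_t]$ is bounded by a constant, then $t^{-1}\sum_{j<t}(Z_j-\E[Z_j\mid\mathcal F_j])\to0$ almost surely.
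\end{proposition}

In particular, $\avg{\E Z}\ge0$ if the partial sums of $Z$ are bounded below, and $\avg{\E\Delta Y}=0$ if $Y$ is bounded and adapted. All auxiliary parameters and test functions below can be taken from countable sets. One null set therefore accounts for all uses of Proposition~\ref{prop:slln}, and we choose the path outside it.

\subsection{Problem}
The objective is $f(x)=g((x-x^*)^\top H(x-x^*))$, with $g$ strictly increasing and $H$ symmetric positive definite. The algorithm uses only comparisons and isotropic samples. Hence we assume that $f(x)=x^\top Hx$ and $H=\diag(\lambda_1,\dots,\lambda_d)$ with $L=\lambda_1\le\dots\le\lambda_d=U$. Almost surely $m_t\ne0$ for all $t$. Put
\[
T=\Tr(H),\qquad \eps=U/T,\qquad G=\norm{Hm}^2,\qquad s=\frac{\sigma T}{2\sqrt G},
\]
and write $f$ for $f(m)$. Thus $Lf\le G\le Uf$ and $\sigma^2T=4s^2G/T$. We call $s$ the normalized step size. Define
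\[
q(s)=\Phi(-s),\qquad a(s)=2s\varphi(s),\qquad \rho(s)=\frac{s\,q(s)}{\varphi(s)},\qquad r(s)=\frac{p-q(s)}{a(s)},
\]
and let $s_p>0$ solve $q(s_p)=p$. The Hessian enters through the increasing function
\[
\Pi(\mu)=\frac1T\sum_{i=1}^d\frac{\lambda_i^2}{\lambda_i-\mu},\qquad \mu<L .
\]
Since $\Pi(0)=1$ and $\Pi(L-)=\infty$, each $\rho\in(0,1)$ determines a unique $\mu_H(\rho)\in(0,L)$ with $\Pi(\mu_H(\rho))=1/\rho$. For fixed $\gamma$ we also need the Markov kernel on $(0,\infty)$ given by
\[
\mathcal P\psi(s)=q(s)\,\psi(\aup s)+(1-q(s))\,\psi(\adown s).
\]
The following facts are proved in Appendix~\ref{app:scalar}.

\begin{proposition}\label{prop:scalar}
\begin{enumerate}
\item[(i)] We have $0<\rho<1$, $\rho'>0$, $(\rho/s^2)'<0$ and $r'>0$, and $r$ maps $(0,\infty)$ onto $\R$.
\item[(ii)] The function $\mu_H(\rho)$ is decreasing, $\mu_H(\rho)/(1-\rho)$ is nondecreasing, and $(1-\rho)L\le\mu_H(\rho)<L$.
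\item[(iii)] If $p$ is irrational, then $\mathcal P$ has a unique invariant probability measure $\pi$, and $\pi(s^2)<\infty$.
\end{enumerate}
\end{proposition}

\begin{definition}[Predicted rates]\label{def:pred}
Let $s^*>s_p$ be the solution of $r(s)=\mu_H(\rho(s))/(\gamma T)$, which exists and is unique by (i) and (ii). Set
\[
\mu^*=\mu_H(\rho(s^*)),\qquad A^*=\frac{a(s^*)\mu^*}{T}=\gamma\bigl(p-q(s^*)\bigr).
\]
For irrational $p$, set $a_\pi=\pi(a)$, $\rho_\pi=\pi(a\rho)/a_\pi$, $\mu_\pi=\mu_H(\rho_\pi)$ and $A_\pi=a_\pi\mu_\pi/T$.
\end{definition}

We argue along a sequence of instances with $\eps\to0$. An instance consists of $H$, $\gamma$, an initial state, a sample path and a choice of $A$. There are three regimes:
\begin{enumerate}
\item[(R1)] $\gamma\to0$ and $\eps\le K\gamma$ for a constant $K$;
\item[(R2)] $\gamma$ is fixed and $p$ is irrational, so that eventually $\eps\le K\gamma$ with $K=1$;
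\item[(R3)] $\gamma T/L\to0$.
\end{enumerate}
All statements refer to sufficiently late instances. Positive constants $c,C$ may depend on $p$, $K$, $\sup\gamma$ and fixed auxiliary parameters, but not on the instance or the state. The symbol $o(\cdot)$ is uniform in the state unless stated otherwise. We write $Y=O_*(y)$ if $(\E|Y|^j)^{1/j}\le C_jy$ for each fixed $j$.

\section{Lemmas}\label{sec:lemmas}

The first lemma describes one iteration, uniformly over all step sizes. It is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item[(i)] $\pup=q(s)+o(1)$, and $\pup\le C_j(1+s)^{-j}$ for each $j$.
\item[(ii)] If $P$ is diagonal, $0\preceq P\preceq H$ and $W=m^\top Pm$, then $\Delta W=O_*(\sigma^2T(1+1/s))$ and
\[
\E\Delta W=-\frac{2a(s)}T\,m^\top PHm+q(s)\,\sigma^2\Tr(P)+o\bigl(\sigma^2T(1+1/s)\bigr).
\]
\item[(iii)] $\Delta\log G=O_*(\eps\min\{s,1/s\})$.
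\end{enumerate}
\end{lemma}

The error in (ii) is too coarse for the first coordinate $m^{(1)}$, whose contraction is of order $L/T$. The next lemma, proved in Appendix~\ref{app:coord}, has the required precision.

\begin{lemma}\label{lem:coord}
We have $\E\Delta m^{(1)}=-\kappa_1m^{(1)}$, where $0\le\kappa_1\le CG/(Tf)$. Uniformly for $s$ in compact subsets of $(0,\infty)$, $\kappa_1\le(a(s)+o(1))L/T$. Moreover, $q(s)-o(1)\le\E[(\Delta m^{(1)})^2]/\sigma^2\le1$.
\end{lemma}

The rate can be read from the step size as well as from the function value. The proof is in Appendix~\ref{app:rate}.

\begin{lemma}\label{lem:rate}
For each instance, $t^{-1}\log(\sigma_t/\norm{m_t})\to0$, and $A=\gamma\avg{p-\pup}\le\gamma p$. For each $S>0$ there is $c_S>0$ such that $A\ge c_S\avg{(\sigma^2T/f)\,\ind{s\le S}}$.
\end{lemma}

From here until Section~\ref{sec:main}, we assume (R1) or (R2). The progress of a single iteration may exceed $L/T$ by a factor as large as $\Cond(H)$. An exceptional set of iterations must therefore be small when each iteration is weighted by
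\[
R=\frac{\sigma^2T+4G/T}{f+\sigma^2T/\gamma}=\frac{\sigma^2T(1+s^{-2})}{f+\sigma^2T/\gamma} .
\]
This ratio lies between $\gamma$ and $4G/(Tf)$, and $G/(Tf)\le\eps\le K\gamma$. Hence
\begin{equation}\label{eq:R}
cL/T\le cG/(Tf)\le R\le C\gamma .
\end{equation}
For $s$ in a compact set, $R$ is of the same order as $\sigma^2T/f$, because $\sigma^2T/\gamma\le4Ks^2f$. The next two lemmas are proved in Appendices~\ref{app:mom} and~\ref{app:tail}.

\begin{lemma}\label{lem:mom}
Fix $b>0$ and $\delta\in(0,1)$. Let $P$ be diagonal with $H\preceq P\preceq H/\delta$, and put
\[
N=m^\top Pm+b\sigma^2T/\gamma,\qquad w=\sigma^2T/N,\qquad \omega=w(1+1/s).
\]
Then $w\le4s^2\eps$, $\omega\le CR$, $\Delta N/N=O_*(\omega)$ and $N/N^+=O_*(1)$. Furthermore,
$(R^+/R-1)_+=O_*(\gamma\min\{s,1/s\})$.
\end{lemma}

\begin{lemma}\label{lem:tail}
There are constants $\bar x,C$ such that, for all $M\ge1$,
\[
\avg{R\,\ind{|\log s|\ge\bar x+M}}\le\frac{C\gamma}M\avg R,\qquad \avg R\le CA .
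\]
\end{lemma}

In particular $A\ge cL/T$. We call a term \emph{negligible} if it is $O(R)$ in all states and $o(R)$ uniformly for $s$ in each compact set. By Lemma~\ref{lem:tail}, a negligible term has time average $o(A)$.

In regime (R1) we need to locate $s$ more precisely. On the time scale $1/\gamma$, the distribution of $G$ over the rescaled spectrum approximately follows
\begin{equation}\label{eq:ode}
\dot\Gamma(dl)=2a(s)\Bigl[-(l-r(s))\,\Gamma(dl)+\frac{\rho(s)}{s^2}\,\nu(dl)\Bigr],\qquad s=\Gamma(1)^{-1/2}.
\end{equation}
Here $\Gamma$ and $\nu$ are finite positive measures on an interval $[l_0,K]$ with $l_0\ge0$, and $\Gamma(\chi)=\int\chi\,d\Gamma$. The equation is understood against continuous test functions. It can have many equilibria, but it obeys a one-sided maximum principle, proved in Appendix~\ref{app:max}.

\begin{lemma}\label{lem:max}
Let $\bar s>0$ satisfy $r(\bar s)\le l_0$ and $\int(l-y)^{-1}\nu(dl)\le1/\rho(\bar s)$ for all $y<r(\bar s)$. Suppose that a solution of \eqref{eq:ode} is defined for all real times and that $s$ stays in a compact subset of $(0,\infty)$. Then $s\ge\bar s$ at all times.
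\end{lemma}

Appendix~\ref{app:side} transfers this principle to the algorithm.

\begin{lemma}\label{lem:side}
In (R1), we have $s_p<s^*\le r^{-1}(K)$, and there is a constant $S>r^{-1}(K)$ such that $\avg{R\,\ind{s\notin[s^*-\eta,S]}}=o(A)$ for every fixed $\eta>0$.
\end{lemma}

\section{Upper Convergence Rate Bound}\label{sec:upper}

\subsection{Potential Function}
\begin{definition}\label{def:pot}
Fix $b>0$ and $\delta\in(0,1)$. For $0\le\mu\le(1-\delta)L$, let
\[
P=H^2(H-\mu I)^{-1},\qquad N=m^\top Pm+b\sigma^2T/\gamma,\qquad V=\log N .
\]
\end{definition}
Lemma~\ref{lem:mom} applies to this $N$, and we keep the notation $w=\sigma^2T/N$. The matrix $P$ is chosen so that $PH=\mu P+H^2$ and $\Tr(P)=T\Pi(\mu)$. As a result, the drift of $N$ is, to leading order, a multiple of $N$ plus a term depending only on $\sigma$ and $s$.

\subsection{Expected Potential Decrease}
Define
\[
\Xi(s)=q(s)\Bigl(\frac1{\rho(s)}-\Pi(\mu)\Bigr)+
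\begin{cases}
2b\,a(s)\bigl(r(s)-\mu/(\gamma T)\bigr)&\text{in (R1)},\\[2pt]
(b/\gamma)\bigl(1-q(s)\aup^2-(1-q(s))\adown^2\bigr)&\text{in (R2)}.
\end{cases}
\]
Note that $|\Xi|\le C(1+1/s)$, so $|w\Xi|\le CR$. The following identities are proved in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:drift}
Up to a negligible term, $\E\Delta V=-2a(s)\mu/T-w\,\Xi(s)$. Consequently,
\begin{equation}\label{eq:identity}
A=\frac{\mu\avg a}T+\frac12\avg{w\,\Xi}+o(A).
\end{equation}
\end{lemma}

In (R1), the value of $\Xi$ at $\mu=\mu^*$ is
\begin{equation}\label{eq:xistar}
\Xi^*(s)=q(s)\Bigl(\frac1{\rho(s)}-\frac1{\rho(s^*)}\Bigr)+2b\,a(s)\bigl(r(s)-r(s^*)\bigr),
\end{equation}
and $\Xi\ge\Xi^*$ whenever $\mu\le\mu^*$. For $s>s^*$, the two terms of \eqref{eq:xistar} have opposite signs. We can thus control the sign of their sum by choosing $b$.

\begin{proposition}\label{prop:upper}
In (R1), $A\ge\mu^*\avg a/T-o(A)$.
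\end{proposition}

\begin{proof}
On $[s^*,S]$, the first term of \eqref{eq:xistar} is at least $-C(s-s^*)$ and the second is at least $cb(s-s^*)$. So there is $b_0\ge1$, depending only on $p$ and $K$, for which $\Xi^*\ge0$ on $[s^*,S]$. Take $b=b_0$ and $\mu=(1-\delta)\mu^*$. For small $\eta$, we have $\Xi\ge-C\eta$ on $[s^*-\eta,S]$. Since $\eta$ is arbitrary, Lemmas~\ref{lem:tail} and~\ref{lem:side} give
\begin{equation}\label{eq:neg}
\avg{w\,\Xi_-}=o(A).
\end{equation}
By \eqref{eq:identity}, $A\ge(1-\delta)\mu^*\avg a/T-o(A)$. Now let $\delta\downarrow0$.
\end{proof}

\section{Lower Convergence Rate Bound}\label{sec:lower}

If $\mu^*/L$ stays away from one, we may take $\mu=\mu^*$ in \eqref{eq:identity}. Otherwise the rate may be set by a single coordinate, and we must rule out that this coordinate stays close to zero. We do so with a test function of
\[
u=m^{(1)}\sqrt{T/N}.
\]
Given $B\ge1$ and $\eta>0$, put $u_0=\max\{10,4B/\eta\}$ and define
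\[
h(u)=\int_0^u\frac{4B\arctan y}{\sqrt{1+y^2/u_0^2}}\,dy,\qquad \tilde h(u)=u\,h'(u).
\]
Differentiation shows that
\begin{equation}\label{eq:h}
h''\ge-\eta\ \text{ and }\ \tilde h\ge0\ \text{ on }\R,\qquad h''\ge B\ \text{ for }|u|\le1,\qquad \tilde h\ge1\ \text{ for }|u|\ge1 .
\end{equation}
Also, for $\chi=\tilde h$ and $\chi=h''$, both $\chi$ and $(1+|u|)\chi'(u)$ are bounded. Mutation increases $h(u)$ when $u$ is near zero, and an excess decrease of $N$ increases it elsewhere. Since $h(u_t)$ is bounded in time, both effects must be small on average. Appendix~\ref{app:slow} proves this in the following form.

\begin{lemma}\label{lem:slow}
If $b\ge1$ and $\mu/L\to1-\delta$, then
\[
\avg{w\bigl(\tilde h(u)\,\Xi(s)+q(s)\,h''(u)_+\bigr)}\le(C\eta+C_h\delta)A+o(A).
\]
Here $C$ is independent of $B$, $\eta$ and $\delta$, and $C_h$ is independent of $\delta$.
\end{lemma}

\begin{proposition}\label{prop:lower}
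In (R1), $A\le\mu^*\avg a/T+o(A)$.
\end{proposition}

\begin{proof}
Passing to a subsequence, we may assume that $\mu^*/L$ converges.

Suppose that the limit is less than one. Take $\mu=\mu^*$ and any fixed $b>0$. By \eqref{eq:xistar}, $\Xi\le2b(p-q)\le b$ on $[s^*,S]$. Hence $\Xi\le2b$ on $[s^*-\eta,S]$ for a small fixed $\eta<s_p/2$. On this interval $w\le\sigma^2T/f\le CR$, with $C$ independent of $b$. Lemmas~\ref{lem:tail} and~\ref{lem:side} give $\avg{w\Xi}\le CbA+o(A)$. Insert this into \eqref{eq:identity} and let $b\downarrow0$.

Suppose that the limit is one. Take $b=b_0$ and $\mu=(1-\delta)\mu^*$. Since $\Xi\le q/\rho+b_0$, we can choose $B$, independently of $\delta$, so that $\Xi\le Bq$ on $[s_p/2,S]$. For $s$ in this interval and all $u$, \eqref{eq:h} implies
\[
\tilde h\,\Xi+q\,h''_+\ge\Xi-(\sup\tilde h)\,\Xi_- .
\]
By \eqref{eq:neg} and Lemmas~\ref{lem:side} and~\ref{lem:slow}, $\avg{w\Xi}\le(C\eta+C_h\delta)A+o(A)$. Insert this into \eqref{eq:identity}, let $\delta\downarrow0$, and then let $\eta\downarrow0$.
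\end{proof}

\section{Main Theorems}\label{sec:main}

\begin{theorem}[Factors close to one]\label{thm:main}
For all $p\in(0,1/2)$, $K\ge1$ and $\delta>0$, there is $\eps_0>0$ with the following property. Let $f$ be a strictly increasing transformation of a convex quadratic function with positive definite Hessian $H$. Suppose that $U/\Tr(H)\le\eps_0$, that $\gamma\le\eps_0$, and that at least one of
\[
\text{(a) }\ U\le K\gamma\Tr(H),\qquad
\text{(b) }\ \gamma\Tr(H)\le\eps_0L,\qquad
\text{(c) }\ \Cond(H)\le K
\]
holds. Then, for every $m_0\ne x^*$ and $\sigma_0>0$, almost surely
\[
(1-\delta)A^*\le A^{\sup}\le A^{\inf}\le(1+\delta)A^* .
\]
\end{theorem}

\begin{proof}
Otherwise there is a sequence of instances with $\eps_0\to0$ and $|A/A^*-1|>\delta$. Some subsequence lies in (R1) or (R3). This is clear under (a) or (b). Under (c), either $\eps/\gamma$ is bounded along a subsequence, or $\gamma T/L\le K\gamma/\eps\to0$. So it suffices to prove $A/A^*\to1$ in these two regimes.

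\emph{Regime (R1).} Propositions~\ref{prop:upper} and~\ref{prop:lower} give
\begin{equation}\label{eq:both}
A=(1+o(1))\,\mu^*\avg a/T .
\end{equation}
Thus $A=O(L/T)$. By \eqref{eq:R} and Lemma~\ref{lem:side}, $\avg{\ind{s\notin[s^*-\eta,S]}}=o(1)$ for every $\eta>0$. Lemmas~\ref{lem:step}(i) and~\ref{lem:rate} give $A/\gamma=\avg{ar}+o(1)$, while \eqref{eq:both} gives $A/\gamma=r(s^*)\avg a+o(1)$. Therefore
\[
\avg{a(s)\bigl(r(s)-r(s^*)\bigr)}=o(1).
\]
The averaged function is bounded. It is at least $-C\eta$ on $[s^*-\eta,s^*]$ and at least $c(s-s^*)$ on $[s^*,S]$. It follows that $\avg{\ind{|s-s^*|>\eta}}=o(1)$ for every $\eta>0$. Hence $\avg a=a(s^*)+o(1)$. Since $a(s^*)\ge c$, \eqref{eq:both} yields $A/A^*\to1$.

\emph{Regime (R3).} Here $\gamma\to0$. By Proposition~\ref{prop:scalar}(ii), $\gamma p\ge A^*\ge a(s^*)(1-\rho(s^*))L/T$. Since $s^*>s_p$, this forces $s^*\to\infty$. Hence $A^*=(1+o(1))\gamma p$.

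Let $\tilde s=\sigma T/(2\sqrt{Lf})\ge s$ and $y=\log(s_p/(2\tilde s))$. Because $f$ never increases, $\Delta y\le-\gamma(\indup-p)$. Let $\Psi(y)=\int_0^y\min\{x_+,1\}\,dx\ge0$. Then
\[
\Delta\Psi(y)\le-\gamma\Psi'(y)(\indup-p)+\gamma^2 .
\]
When $y>0$, we have $s<s_p/2$ and thus $\pup-p\ge c$. Proposition~\ref{prop:slln} gives $\avg{\Psi'(y)}=O(\gamma)$, so $\avg{\ind{y\ge1}}=o(1)$. When $y<1$, we have $\sigma^2T/f=4\tilde s^2L/T\ge cL/T$. For every fixed $S$, Lemma~\ref{lem:rate} now gives
\[
\avg{\ind{s\le S}}\le C_S\,AT/L+o(1)\le C_S\,\gamma T/L+o(1)=o(1).
\]
By Lemma~\ref{lem:step}(i), $\avg{\pup}=o(1)$. Hence $A=(1+o(1))\gamma p$ as well.
\end{proof}

For fixed factors, $s$ does not concentrate. The following averaging lemma, proved in Appendix~\ref{app:avg}, takes the place of Lemma~\ref{lem:side}.

\begin{lemma}\label{lem:avg}
In (R2), let $b=1$, let $\chi\in\{1,\tilde h,h''_+\}$, and put $Y_\chi=\chi(u)\,w/(4s^2)$. For every fixed continuous $\psi$ with $|\psi(s)|\le C(1+s^2)$,
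\[
\avg{Y_\chi\,\psi(s)}=\pi(\psi)\avg{Y_\chi}+o(A).
\]
Moreover, $(\avg a-a_\pi)L/T=o(A)$.
\end{lemma}

\begin{theorem}[Fixed factors]\label{thm:fixed}
Fix $\aup$ and $\adown$ such that $p\in(0,1/2)$ is irrational. For every $\delta>0$ there is $\eps_0>0$ such that the conclusion of Theorem~\ref{thm:main}, with $A_\pi$ in place of $A^*$, holds for every $H$ with $U/\Tr(H)\le\eps_0$.
\end{theorem}

\begin{proof}
As before, it suffices to show $A/A_\pi\to1$ in (R2), and we may assume that $\mu_\pi/L$ converges. Take $b=1$. We have $4s^2q/\rho=2a$ and $4s^2q=2a\rho$. Invariance gives $\pi(s^2-\mathcal Ps^2)=0$. Hence
\[
\pi(4s^2q)=2a_\pi\rho_\pi,\qquad \bar\Xi:=\pi(4s^2\Xi)=2a_\pi\bigl(1-\rho_\pi\Pi(\mu)\bigr).
\]
The function $4s^2\Xi$ is a combination of fixed functions with bounded coefficients. So \eqref{eq:identity} and Lemma~\ref{lem:avg} give
\[
A=a_\pi\mu/T+\tfrac12\,\bar\Xi\avg{Y_1}+o(A).
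\]
If $\lim\mu_\pi/L<1$, take $\mu=\mu_\pi$. Then $\bar\Xi=0$ and we are done. Otherwise take $\mu=(1-\delta)\mu_\pi$ with a new small $\delta$, so that $0\le\bar\Xi\le2a_\pi$. With $B=1/\rho_\pi$, \eqref{eq:h} and Lemmas~\ref{lem:slow} and~\ref{lem:avg} yield
\[
0\le\bar\Xi\avg{Y_1}\le\bar\Xi\avg{Y_{\tilde h}}+2a_\pi\rho_\pi\langle Y_{h''_+}\rangle\le(C\eta+C_h\delta)A+o(A).
\]
Let $\delta\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

We now specialize to $p=1/5$. Then $s_p\approx0.8416$, $a_0:=a(s_p)\approx0.4712$ and $\rho_0:=\rho(s_p)\approx0.6012$. Put $A_0=a_0\,\mu_H(\rho_0)/T$.

\begin{corollary}[The $1/5$-success rule]\label{cor:fifth}
Let $p=1/5$, $\gamma\to0$, $U=O(\gamma T)$ and $\gamma T/L\to\infty$. Then $A^{\sup}$ and $A^{\inf}$ are almost surely $(1+o(1))A_0$. For every $H$,
\[
0.187\,L/T<A_0<0.472\,L/T .
\]
Moreover, for every $H$, every target in $(0,1/2)$ and every speed of adaptation, the rates in Definition~\ref{def:pred} are at most $1.08\,A_0$.
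\end{corollary}

\begin{proof}
By Proposition~\ref{prop:scalar}(ii), $\mu_H(\rho)/\mu_H(\rho_0)$ lies between $1$ and $(1-\rho)/(1-\rho_0)$. Since $0<r(s^*)<L/(\gamma T)\to0$, we have $s^*\to s_p$, and hence $A^*/A_0\to1$. Theorem~\ref{thm:main} gives the first claim. The second follows from $(1-\rho_0)L\le\mu_H(\rho_0)<L$. For the third, both $A^*/A_0$ and $A_\pi/A_0$ are at most
\[
\max\Bigl\{\frac{\max_sa}{a_0},\ \frac{\max_sa(1-\rho)}{a_0(1-\rho_0)}\Bigr\}
\le\max\Bigl\{\frac{0.4840}{0.4712},\frac{0.2025}{0.1879}\Bigr\}<1.08 .
\]
The two maxima are attained at $s=1$ and at $s\approx0.612$, where $\rho=1/2$.
\end{proof}

The formula is easy to evaluate on the standard examples. Under the assumptions of Corollary~\ref{cor:fifth}, with rounded constants:
\[
\begin{array}{lll}
H=I_d: & A\sim0.188/d, &\\
H=\diag(\xi,1,\dots,1): & A\sim0.188/d & (1\le\xi=o(d)),\\
H=\diag(\xi,\dots,\xi,1): & A\sim\min\{0.188,\ 0.471/\xi\}/d & (\xi\ge1),\\
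H=\diag(\xi I_{d/2},I_{d/2}): & A\sim0.942/(d\xi) & (\xi\to\infty).
\end{array}
\]
The first line is Rechenberg's value, here obtained for the adaptive algorithm. In the third, the single flat direction has no effect until $\xi=1/(1-\rho_0)\approx2.51$, and it determines the rate from there on. These two lines also show that neither end of the range $(1-\rho_0)a_0\le A_0T/L<a_0$ can be improved.

\section{Discussion}\label{sec:disc}

\paragraph{Conclusion}
In the regimes considered, the bound \eqref{eq:old} becomes an asymptotic equality with an explicit right-hand side. The equation for $s^*$ describes the transition between the two terms of the minimum. When $\gamma\Tr(H)/L$ is small, almost all iterations fail and $A\sim\log(1/\adown)$. When it is large, the success frequency is $p$ and the spectrum determines $A$ through $\mu_H$.

\paragraph{Discussion}
For small $\gamma$ with $\gamma\Tr(H)/L$ large, the best target is about $0.27$ on the sphere and $\Phi(-1)\approx0.16$ on an ill-conditioned cigar function. By Corollary~\ref{cor:fifth}, the value $1/5$ is a good compromise for every spectrum.

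The results have three limitations. First, they are asymptotic and give no explicit $\eps_0$. The hypothesis $U/\Tr(H)\to0$ is equivalent to $\Tr(H^2)/\Tr(H)^2\to0$, which also underlies \eqref{eq:old}. Second, for unbounded condition numbers we do not cover the speeds with $L\lesssim\gamma\Tr(H)\ll U$. Third, for fixed $\gamma$ and rational $p$, the kernel $\mathcal P$ has many invariant measures. For such parameters we only have Theorem~\ref{thm:main}, whose relative error is small when $\gamma$ is small.

\paragraph{Future Work}
The missing range of speeds seems to require a version of Lemma~\ref{lem:side} in which part of the spectrum relaxes instantaneously. It is also natural to ask whether a coupling such as that of \cite{gissler} carries the constants over to nondegenerate minima of smooth functions.

\begin{thebibliography}{99}
\bibitem{akimoto} Y.~Akimoto, A.~Auger and T.~Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. GECCO 2018.
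\bibitem{arnold} D.~V.~Arnold. On the use of evolution strategies for optimising certain positive definite quadratic forms. GECCO 2007.
\bibitem{auger} A.~Auger and N.~Hansen. Linear convergence on positively homogeneous functions of a comparison based step-size adaptive randomized search: the (1+1) ES with generalized one-fifth success rule. arXiv:1310.8397, 2013.
\bibitem{beyer} H.-G.~Beyer and A.~Melkozerov. The dynamics of self-adaptive multirecombinant evolution strategies on the general ellipsoid model. \emph{IEEE Trans.\ Evol.\ Comput.} 18, 2014.
\bibitem{chow} Y.~S.~Chow. On a strong law of large numbers for martingales. \emph{Ann.\ Math.\ Statist.} 38, 1967.
\bibitem{highline} E.~Collins-Woodfin, I.~Seroussi, B.~Garc\'ia Malaxechebarr\'ia, A.~W.~Mackenzie, E.~Paquette and C.~Paquette. The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585, 2024.
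\bibitem{gissler} A.~Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
\bibitem{he} X.~He. On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510, 2026.
\bibitem{jagerskupper} J.~J\"agersk\"upper. How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. \emph{Theoret.\ Comput.\ Sci.} 361, 2006.
\bibitem{kern} S.~Kern, S.~D.~M\"uller, N.~Hansen, D.~B\"uche, J.~Ocenasek and P.~Koumoutsakos. Learning probability distributions in continuous evolutionary algorithms: a comparative review. \emph{Natural Computing} 3, 2004.
\bibitem{morinaga21} D.~Morinaga, K.~Fukuchi, J.~Sakuma and Y.~Akimoto. Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. GECCO 2021; arXiv:2103.01578.
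\bibitem{morinaga24} D.~Morinaga, K.~Fukuchi, J.~Sakuma and Y.~Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. \emph{IEEE Trans.\ Evol.\ Comput.} 28, 2024; arXiv:2209.12467.
\bibitem{paquette} C.~Paquette, K.~Lee, F.~Pedregosa and E.~Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. COLT 2021; arXiv:2102.04396.
\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci.\ Math.\ (Szeged)} 34, 1973.
\bibitem{rechenberg} I.~Rechenberg. \emph{Evolutionsstrategie}. Frommann-Holzboog, 1973.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}
(i) The claims about $\rho$ follow from
\[
\rho(s)=\int_0^\infty e^{-y-y^2/(2s^2)}\,dy,\qquad \frac{\rho(s)}{s^2}=\frac1s\int_0^\infty e^{-sy-y^2/2}\,dy .
\]
The derivative $r'$ has the sign of $s\varphi+(q-p)(1-s^2)$. For $s\le1$ this is positive, because $q-p>q-\frac12\ge-s\varphi(0)$ and $e^{-s^2/2}>1-s^2$. For $s>1$ it exceeds $s\varphi-s^2q>0$. Clearly $r(0+)=-\infty$ and $r(\infty)=\infty$.

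(ii) The function $1/\Pi(\mu)$ is the harmonic mean of the numbers $1-\mu/\lambda_i$ with weights $\lambda_i/T$. On $[0,L)$ it is therefore decreasing, concave and at least $1-\mu/L$, and it equals one at zero. By concavity, $(1-1/\Pi(\mu))/\mu$ is nondecreasing in $\mu$. Substituting $\mu=\mu_H(\rho)$ gives the three claims.

(iii) Since $p<1/2$, we have $\aup\adown>1$. Hence $\aup^{-\theta}+\adown^{-\theta}<2$ for a small $\theta>0$. As $q(0+)=1/2$ and $q(\infty)=0$, the function $\psi(s)=s^2+s^{-\theta}$ satisfies $\mathcal P\psi\le(1-c)\psi+C$. The kernel is Feller. Thus an invariant probability measure exists, and every such measure integrates $\psi$.

Each transition rotates $\log s$ modulo $\gamma$ by $-p\gamma$. Since $p$ is irrational, this residue is uniform under every invariant measure. Given two invariant measures, we can therefore start two stationary chains $s_t,s'_t$ with the same residue. Drive both with the same uniform random variables. As $q$ is decreasing, the integer $|\log(s_t/s'_t)|/\gamma$ never increases, and it drops by one with conditional probability $|q(s_t)-q(s'_t)|$. By stationarity, almost surely there is a compact set that contains both chains at infinitely many times. At those times the probability of a drop is bounded below until the chains meet. So they meet almost surely, and the two measures coincide. \qed

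\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Put $\zeta=-z^\top Hm/\sqrt G\sim\mathcal N(0,1)$ and $Q=z^\top Hz/T$. Then
\begin{equation}\label{eq:gain}
f(m)-f(m+\sigma z)=2\sigma\sqrt G\,(\zeta-sQ).
\end{equation}
The variable $Q$ has mean one and variance at most $2\eps$. If $\indup\ne\ind{\zeta\ge s}$, then $|Q-1|>\eps^{1/3}$ or $|\zeta-s|\le s\eps^{1/3}$. Therefore
\begin{equation}\label{eq:sym}
\Pr[\indup\ne\ind{\zeta\ge s}]\le2\eps^{1/3}+2s\varphi(s/2)\eps^{1/3}=o(1).
\end{equation}
By the Cauchy--Schwarz inequality and the concavity of the logarithm,
\[
\pup\le\E e^{(\zeta-sQ)/2}\le e^{1/4}\prod_i(1+2s\lambda_i/T)^{-1/4}\le e^{1/4}(1+2s\eps)^{-1/(4\eps)} .
\]
For $\eps\le1/(4j)$, this is at most $e^{1/4}(1+s/(2j))^{-j}$. This proves (i).

For (ii), write $\Delta W=(2\sigma z^\top Pm+\sigma^2z^\top Pz)\indup$. The moment bound follows from $\norm{Pm}\le\sqrt G=\sigma T/(2s)$ and $\Tr(P)\le T$. By \eqref{eq:sym} and the Cauchy--Schwarz inequality, we may replace $\indup$ by $\ind{\zeta\ge s}$ within the stated error. It remains to use $\norm P\le\eps T$ and
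\begin{equation}\label{eq:half}
\E[z\,\ind{\zeta\ge s}]=-\varphi(s)\frac{Hm}{\sqrt G},\qquad
\E[zz^\top\ind{\zeta\ge s}]=q(s)I+s\varphi(s)\frac{Hmm^\top H}{G}.
\end{equation}

For (iii), write $\sigma z^\top H^2m/G=\tau\zeta'$, where $\zeta'\sim\mathcal N(0,1)$ and $0<\tau\le2s\eps$. On success,
\[
(1+\tau\zeta')^2\le G^+/G\le1+2\tau\zeta'+4s^2\eps Q .
\]
We claim that $(\log|1+\tau\zeta'|)_-=O_*(\tau)$. Where $|\tau\zeta'|\le1/2$, this variable is at most $2\tau|\zeta'|$. Elsewhere, $1+\tau\zeta'$ has density at most $\varphi(1/(2\tau))/\tau\le C_j\tau^j$, and $(\log|x|)_-^j$ is integrable. Thus $|\Delta\log G|\le\indup\cdot O_*(\eps(s+s^2))$. The Cauchy--Schwarz inequality and (i) finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:coord}}\label{app:coord}
Let $y\sim\mathcal N(x,\sigma^2)$, and let $Z$ be an independent chi-squared variable with two degrees of freedom. For every bounded measurable $\psi$,
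\[
\E[y\,\psi(y^2)]=x\,\E[\psi(y^2+\sigma^2Z)] .
\]
Indeed, for $\psi(v)=e^{-\theta v}$ both sides equal $x(1+2\theta\sigma^2)^{-1}\E e^{-\theta y^2}$, and Laplace transforms determine finite signed measures. Apply this identity to coordinate $i$ of $m+\sigma z$, conditionally on the other coordinates, with $\psi$ the success indicator. By \eqref{eq:gain},
\[
\E\Delta m^{(i)}=-\kappa_im^{(i)},\qquad \kappa_i=\Pr[0\le\zeta-sQ<s\lambda_iZ/T].
\]
In particular $0\le\kappa_1\le\kappa_i$. By Lemma~\ref{lem:step}(i),
\[
\kappa_1f\le\sum_i\kappa_i\lambda_i(m^{(i)})^2=\sigma\sqrt G\,\E[\zeta\indup]\le\frac{2sG}T\sqrt{\pup}\le\frac{CG}T .
\]

Let $F(y)=\Pr[\zeta-sQ\ge y]$. The set $\{(z,y):\zeta-sQ\ge y\}$ is convex, and marginals of log-concave functions are log-concave \cite{prekopa}. So $F$ is log-concave, and for $0\le y\le y_0$,
\[
F(0)-F(y)\le F(0)\log\frac{F(0)}{F(y)}\le y\,\frac{F(0)}{y_0}\log\frac{F(0)}{F(y_0)} .
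\]
Taking $y=sLZ/T$ gives
\[
\kappa_1\le\frac{2sL}T\cdot\frac{F(0)}{y_0}\log\frac{F(0)}{F(y_0)}+\exp\Bigl(-\frac{y_0T}{2sL}\Bigr).
\]
For $s$ in a compact set and $y_0$ fixed, the last term is $o(L/T)$ and $F(y)-\Phi(-s-y)\to0$ uniformly. Letting $y_0\downarrow0$ afterwards, the factor multiplying $2sL/T$ tends to $\varphi(s)$. This gives the second bound on $\kappa_1$. The bounds on the second moment follow from \eqref{eq:sym} and \eqref{eq:half}. \qed

\subsection{Proof of Lemma~\ref{lem:rate}}\label{app:rate}
Let $x=\log s$. By Lemma~\ref{lem:step}(iii),
\begin{equation}\label{eq:dx}
\Delta x=\gamma(\indup-p)+O_*(\eps e^{-|x|}).
\end{equation}
Fix the instance. By Lemma~\ref{lem:step}(i) and $0<p<1/2$, there is a threshold $\hat x\ge|x_0|$ such that the drift of $x$ is nonpositive above $\hat x$ and nonnegative below $-\hat x$. The drift is bounded, and the martingale part $M_t$ satisfies $M_t/t\to0$ by Proposition~\ref{prop:slln}. Considering the last time at which $x\le\hat x$, and likewise the last time at which $x\ge-\hat x$, we get
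\[
|x_t|\le\hat x+C+2\max_{j\le t}|M_j| .
\]
Thus $x_t/t\to0$. Since $L\norm m\le\sqrt G\le U\norm m$, the first claim follows. Proposition~\ref{prop:slln} applied to $\Delta\log\sigma$ gives the second.

Next, $-\Delta\log f\ge-\Delta f/f\in[0,1]$, so $2A\ge\avg{\E[-\Delta f]/f}$. Lemma~\ref{lem:step}(ii) with $P=H$ gives
\[
\E[-\Delta f]=\sigma^2T\bigl(\varphi(s)/s-q(s)+o(1+1/s)\bigr).
\]
For $s\le S$, we have $\varphi/s-q=(1-\rho)\varphi/s\ge c_S(1+1/s)$. This proves the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}
We have $w\le\gamma/b$ and $w\le\sigma^2T/f\le4s^2\eps$. Hence $\omega\le C\gamma\min\{1,s\}$. Let $N_0=f+\sigma^2T/\gamma$. From $N\ge\min\{1,b\}N_0$ we get $\omega\le CR$. Lemma~\ref{lem:step}(ii), applied to $\delta P$, gives $\Delta N=O_*(\sigma^2T(1+1/s))$, that is, $\Delta N/N=O_*(\omega)$.

Since $N^+\ge c\sigma^2T/\gamma$, we have $N/N^+\le1+|\Delta N|/N^+=O_*(1+1/s)$. This ratio exceeds $2$ only if $|\Delta N|/N>1/2$. That event has probability at most $C_j\min\{1,s\}^j$ for every $j$. The Cauchy--Schwarz inequality gives $N/N^+=O_*(1)$.

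These estimates apply to the denominator $N_0$ of $R$. For the numerator, Lemma~\ref{lem:step}(ii) with $P=H^2/U$ gives $\Delta G=O_*(\eps\sigma^2T^2(1+1/s))$. The relative increments of the numerator and of the denominator are therefore both $O_*(\gamma\min\{1,s\})$, and so is $R^+/R-1$. This settles the case $s\le1$.

Let $s\ge1$. On failure, $\sigma^2T/N_0$ decreases and $1+s^{-2}$ grows by a factor $1+O(\gamma s^{-2})$. On success, we use $(R^+/R-1)\indup=O_*(\gamma/s)$, which follows from Lemma~\ref{lem:step}(i). \qed

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Let $x=\log s$. By \eqref{eq:dx} and $\eps\le K\gamma$, we have $\Delta x=O_*(\gamma)$. Moreover, there is $c>0$ such that $\operatorname{sign}(x)\E\Delta x\le-c\gamma$ for $|x|\ge\bar x$, whenever the constant $\bar x$ is large enough. Define
\[
\psi(x)=\min\{(|x|-\bar x)_+/M,1\},\qquad \Psi(x)=\int_0^{|x|}\psi(y)\,dy .
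\]
Then $|\Delta\Psi-\operatorname{sign}(x)\psi\,\Delta x|\le(\Delta x)^2/(2M)$ and $e^{-|x|}\Psi\le e^{-\bar x}\psi$. We have
\[
\Delta(R\Psi)\le Z:=R\bigl[\Delta\Psi+(R^+/R-1)_+(\Psi+\Delta\Psi)\bigr].
\]
By Lemma~\ref{lem:mom}, $(R^+/R-1)_+=O_*(\gamma e^{-|x|})$. Thus $Z$ has bounded conditional second moments, and
\[
\E Z\le R\bigl[-c\gamma\psi+C\gamma e^{-\bar x}\psi+C\gamma^2/M\bigr],
\]
with $C$ independent of $\bar x$ and $M$. Fix $\bar x$ so that $Ce^{-\bar x}\le c/2$. The partial sums of $Z$ are bounded below, so $\avg{\E Z}\ge0$. Hence $\avg{R\psi}\le(C\gamma/M)\avg R$, which gives the first claim.

Now fix $M$ with $C\gamma/M\le1/2$. At least half of $\avg R$ comes from a fixed compact range of $s$, where $R\le C\sigma^2T/f$. Lemma~\ref{lem:rate} gives $\avg R\le CA$. \qed

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}
Change time by $d\tau=2a(s)\,dt$, and let a prime denote $d/d\tau$. The solution is still defined on all of $\R$. Put $v=s^{-2}$ and $\Sigma(\tau)=\exp(-\int_0^\tau r(s))$, and define
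\[
\hat\Gamma=\Sigma\,\Gamma,\qquad \hat G=\hat\Gamma(1)=\Sigma v,\qquad J=\rho(s)\,\hat G .
\]
Then $\hat\Gamma'=-l\hat\Gamma+J\nu$, and
\begin{equation}\label{eq:vel}
(\log v)'=(\log\hat G)'+r(s),\qquad (\log J)'=\vartheta\,(\log\hat G)'-(1-\vartheta)\,r(s).
\end{equation}
Here $\vartheta=d\log(\rho v)/d\log v$ lies in $(0,1)$ by Proposition~\ref{prop:scalar}(i). All these derivatives are weakly continuous functions of $\Gamma$. In particular, $\beta=\sup_\tau(\log J)'$ is finite.

Let $k(y)=\nu(e^{-ly})$. Variation of constants, started at a time $\tau_0\to-\infty$, gives
\begin{equation}\label{eq:volterra}
\hat G(\tau)=G^\circ(\tau)+\int_0^\infty k(y)J(\tau-y)\,dy,\qquad
G^\circ(\tau)=\lim_{\tau_0\to-\infty}\hat\Gamma_{\tau_0}\bigl(e^{-l(\tau-\tau_0)}\bigr).
\end{equation}
The limit exists by monotonicity, and $0\le G^\circ(\tau+x)\le e^{-l_0x}G^\circ(\tau)$ for $x\ge0$. Let $\beta_1=\max\{\beta,-r(\bar s)\}\ge-l_0$. Then \eqref{eq:volterra} yields $\hat G(\tau+x)\le e^{\beta_1x}\hat G(\tau)$. We deduce that
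\begin{equation}\label{eq:two}
(\log\hat G)'\le\beta_1\quad\text{and}\quad r(s)\ge-\beta_1\quad\text{at all times.}
\end{equation}
To see the second inequality, suppose that $r(s(\tau_1))<-\beta_1$. By \eqref{eq:vel}, $(\log v)'\le\beta_1+r(s(\tau_1))<0$ whenever $v\ge v(\tau_1)$. Then $v\to\infty$ as $\tau\to-\infty$, contrary to the hypothesis.

If $\beta\le-r(\bar s)$, then \eqref{eq:two} proves the lemma. Suppose instead that $\beta>-r(\bar s)$, so that $\beta_1=\beta>-l_0$. The time translates of $\Gamma$ are equicontinuous with values in a weakly compact set. Replacing $\Gamma$ by a limit of translates, we may assume that the supremum $\beta$ is attained at $\tau=0$. By \eqref{eq:vel} and \eqref{eq:two}, this forces $(\log\hat G)'(0)=\beta$ and $r(s(0))=-\beta$. Fatou's lemma and \eqref{eq:volterra} give
\[
0=\lim_{x\downarrow0}\frac{e^{\beta x}\hat G(0)-\hat G(x)}x\ge(\beta+l_0)\,G^\circ(0)+\int_0^\infty k(y)\,(\beta J-J')(-y)\,dy .
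\]
Both terms on the right are nonnegative. Hence $G^\circ(0)=0$, which implies $\nu\ne0$ and $k>0$. It follows that $J'=\beta J$ on $(-\infty,0]$. Now \eqref{eq:volterra} gives
\[
\frac1{\rho(s(0))}=\frac{\hat G(0)}{J(0)}=\int\frac{\nu(dl)}{l+\beta}\le\frac1{\rho(\bar s)} .
\]
Thus $s(0)\ge\bar s$ and $-\beta=r(s(0))\ge r(\bar s)$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:side}}\label{app:side}
The bounds on $s^*$ follow from $0<r(s^*)=\mu^*/(\gamma T)\le K$. Put $l_i=\lambda_i/(\gamma T)\in(0,K]$ and
\[
\nu_H=\sum_i\frac{\lambda_i}T\,l_i\,\delta_{l_i},\qquad \Gamma=\frac4{\sigma^2T^2}\sum_i\lambda_i^2(m^{(i)})^2\,\delta_{l_i} .
\]
Then $\nu_H(1)\le K$ and $\Gamma(1)=s^{-2}$. It suffices to argue along a subsequence for which $\nu_H\to\nu$ weakly, $l_1\to l_0$ and $s^*\to\bar s$. Since $\mu^*<L$, we have $r(\bar s)\le l_0$. For $y<r(\bar s)$, eventually
\[
\int\frac{\nu_H(dl)}{l-y}=\Pi(\gamma Ty)\le\Pi(\mu^*)=\frac1{\rho(s^*)} .
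\]
So $\nu$ and $\bar s$ satisfy the hypotheses of Lemma~\ref{lem:max}.

\emph{Step 1: solutions on a bounded interval.} Choose $S>\max\{e^{\bar x+1},r^{-1}(K)\}$ such that $p-q(S)>Ka(S)$ and $(q(1/S)-p)S^2>K$. Under \eqref{eq:ode}, the mass $v=s^{-2}$ satisfies
\[
\dot v=-2a\,\Gamma(l)+2(p-q)v+4q\,\nu(1).
\]
This is positive at $s=S$ and negative at $s=1/S$. Hence the range $s\in[1/S,S]$ is forward invariant. Given $\eta>0$, there is an integer $\Lambda$ such that every solution starting in this range has $s(\Lambda)\ge\bar s-\eta/2$. Otherwise, take a counterexample for each $\Lambda$ and translate it by $\Lambda$. A limit of these translates is a solution on $\R$ that contradicts Lemma~\ref{lem:max}.

\emph{Step 2: the algorithm on a bounded interval.} Let $n=\lfloor\Lambda/\gamma\rfloor$. We claim that
\begin{equation}\label{eq:window}
\Pr[s_{t+n}<s^*-\eta\mid\mathcal F_t]=o(1)\quad\text{uniformly on }\{s_t\in[1/S,S]\}.
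\end{equation}
Stop the chain when $s$ leaves $[1/(2S),2S]$. For a continuous $\chi:[0,K]\to[0,1]$, apply Lemma~\ref{lem:step} with $P=H^2\chi(H/(\gamma T))/U$, and take the change of $\sigma$ into account. Before stopping, this gives $\Delta\Gamma(\chi)=O_*(\gamma)$ and
\[
\E\Delta\Gamma(\chi)=\gamma\bigl[-2a\,\Gamma(l\chi)+2(p-q)\,\Gamma(\chi)+4q\,\nu_H(\chi)+o(1)\bigr].
\]
The bracket is the right-hand side of \eqref{eq:ode} up to $o(1)$. By Doob's inequality, the maximum of the martingale part over $n$ steps is $O(\sqrt\gamma)$ in $L^2$.

Suppose that \eqref{eq:window} fails along some sequence of starting states. Then we can select paths with $s_{t+n}<s^*-\eta$ whose martingale parts tend to zero for all $\chi$ in a countable dense family containing $1$. By the Arzel\`a--Ascoli theorem, a subsequence of the stopped paths, with time rescaled by $\gamma$, converges uniformly. The limit is supported on $[l_0,K]$ and solves \eqref{eq:ode} up to the limiting stopping time. It stays in the range $[1/S,S]$, so the selected paths are eventually not stopped. Thus the limit has $s(\Lambda)\le\bar s-\eta$, contradicting Step~1.

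\emph{Step 3: time averages.} Lemma~\ref{lem:mom} gives $\E[(R^+/R)^2]\le1+C\gamma$. Hence $\E[R_{t+n}^2\mid\mathcal F_t]\le e^{2C\Lambda}R_t^2$. By the Cauchy--Schwarz inequality and \eqref{eq:window},
\[
\E\bigl[R_{t+n}\ind{s_{t+n}<s^*-\eta}\mid\mathcal F_t\bigr]\le e^{C\Lambda}R_t\bigl(o(1)+\ind{s_t\notin[1/S,S]}\bigr).
\]
The left-hand side has time average $\avg{R\,\ind{s<s^*-\eta}}$, by Proposition~\ref{prop:slln} applied to each residue class modulo $n$. Since $\gamma\to0$, Lemma~\ref{lem:tail} with $M=1$ gives $\avg{R\,\ind{s\notin[1/S,S]}}=o(A)$. The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
Let $W=m^\top Pm$. We have $m^\top PHm=\mu W+G$ and $2aG/T=\sigma^2Tq/\rho$. Lemma~\ref{lem:step} gives
\begin{align*}
\E\Delta W&=-\frac{2a\mu}TW-\sigma^2Tq\Bigl(\frac1\rho-\Pi(\mu)\Bigr)+o\bigl(\sigma^2T(1+1/s)\bigr),\\
\E\Delta(\sigma^2)&=\sigma^2\bigl(q\aup^2+(1-q)\adown^2-1+o(\gamma)\bigr).
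\end{align*}
In (R1), the last bracket equals $-2\gamma ar+o(\gamma)$. In (R2), $\mu/(\gamma T)=o(1)$. Substituting $W=N-b\sigma^2T/\gamma$, we obtain in both regimes
\[
\E\Delta N/N=-2a\mu/T-w\,\Xi+o(\omega).
\]
For $X>-1$, we have $|\log(1+X)-X|\le X^2/(1+X)$. By Lemma~\ref{lem:mom}, $\Delta V=O_*(\omega)$ and $\E\Delta V=\E\Delta N/N+O(\omega^2)$. The term $\omega^2$ is negligible, because $\omega\le CR\le C$ everywhere and $\omega=O(\eps)$ for $s$ in a compact set. Finally, Proposition~\ref{prop:slln} and Lemma~\ref{lem:rate} give $\avg{\E\Delta V}=-2A$. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}
Write $u^+=(u+D)e^\ell$, where $D=\sqrt{T/N}\,\Delta m^{(1)}=O_*(\sqrt w)$ and $\ell=-\Delta V/2=O_*(\omega)$. The functions $u\tilde h'(u)$, $\tilde h'$ and $h'''$ are bounded. Expanding first in $\ell$ and then in $D$ gives
\[
\Delta h(u)=\tilde h(u)\,\ell+h'(u)D+\tfrac12h''(u)D^2+O(\ell^2+|\ell D|+|D|^3).
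\]
The expected remainder is $O(\omega^2+\omega\sqrt w+w^{3/2})$, which is negligible. By Lemma~\ref{lem:coord}, $\E D=-\kappa_1u$ and $(q-o(1))w\le\E D^2\le w$. The same lemma and \eqref{eq:R} show that $(\kappa_1-aL/T)_+$ is negligible. With Lemma~\ref{lem:drift} and \eqref{eq:h}, we obtain, up to a negligible term,
\[
\E\Delta h(u)\ge-\tilde h\,a\,\frac{L-\mu}T+\frac w2\bigl(\tilde h\,\Xi+q\,h''_+-\eta\bigr).
\]
For each instance $u^2\le T/L$, so the left-hand side has time average zero. Since $b\ge1$ and $P\succeq H$, we have $w\le R$, and hence $\avg w\le CA$. Also $(L-\mu)/T=(\delta+o(1))L/T\le C\delta A$. In both bounds $C$ depends only on the constants in \eqref{eq:R} and Lemma~\ref{lem:tail}. The claim follows with $C_h=C\sup\tilde h$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
Let $Y=Y_\chi=\chi(u)\,G/(TN)$. Then $0\le(1+s^2)Y\le CR$. For $s$ in a compact set, $G^+/G$ and $N/N^+$ are $1+O_*(\eps)$. Since $\chi$ is Lipschitz and $(1+|u|)\chi'(u)$ is bounded, the representation $u^+=(u+D)e^\ell$ gives $\Delta\chi(u)=O_*(\sqrt\eps)$ there. Hence $\Delta Y=O_*(\sqrt\eps\,R)$ on compact ranges of $s$. In all states, $\E Y^+\le C\,\E R^+\le CR$.

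Let $\psi$ be continuous with compact support in $(0,\infty)$. These bounds and Lemma~\ref{lem:step}(i),(iii) show that
\[
\E\Delta\bigl(Y\psi(s)\bigr)-Y\,(\mathcal P\psi-\psi)(s)
\]
is negligible. Since $Y\psi(s)$ is bounded, we get $\avg{Y(\mathcal P\psi-\psi)(s)}=o(A)$.

Consider the positive functionals $\psi\mapsto\avg{Y\psi(s)}/A$. By Lemma~\ref{lem:tail} and $(1+s^2)Y\le CR$, they have bounded mass and are tight, even with the weight $1+s^2$. Each limit point is a finite $\mathcal P$-invariant measure. By Proposition~\ref{prop:scalar}(iii), it is a multiple of $\pi$. This proves the first claim. The same argument applies to the constant $Y=L/T\le CR$ and bounded $\psi$. Taking $\psi=a$ gives the second claim. \qed

\end{document}
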